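# Intermittent Pulling with Local Compensation: Divergence from One Noisy Step and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers in federated learning can save communication by downloading the global model only occasionally. In Pulling Reduction with Local Compensation (PRLC), each of $P$ workers pushes a gradient in every iteration, pulls the model with probability $r$, and otherwise takes its own gradient step. We determine the worst-case rate of PRLC on smooth non-convex objectives up to absolute constants, with two main findings. First, the known learning-rate restriction $\eta=O(r/L)$ is necessary. Above it, workers with identical data can start at a global minimizer and diverge exponentially. Only the first gradients need to be noisy, and the noise can be arbitrarily small. Local SGD with periodic averaging cannot fail in this way. Second, compensation makes the worst-case rate worse. Over $T$ iterations, PRLC has linear speedup if and only if $r=\Omega(\sqrt{P^3/T})$, whereas $r=\Omega(\sqrt{P/T})$ suffices without compensation. This reverses the theoretical comparison made when PRLC was proposed.

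## 1 Introduction

Distributed stochastic gradient descent (SGD) moves data in two directions: workers push gradients to a server and pull the updated model from it. When links are slow or devices have little energy, it is attractive to skip most of the pulls. One must then decide what a worker should do with its outdated model.

Wang et al. [1] study two answers. In Pulling Reduction (PR), the worker keeps that model. In PRLC, it applies its own gradient to it. For $L$-smooth objectives with initial gap $\Delta$, variance $\sigma^2$ and stochastic gradients bounded by $G$, they bound the average squared gradient norm of PRLC by
$$O\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{P}+\frac{\eta^2L^2(G^2+\sigma^2/P)}{r^2}\Big),\qquad \eta=O(r/L).\tag{1}$$
Their analysis of PR needs $r\ge1/2$, and they conclude that compensation permits rarer pulls.

There is good reason to hope for much more than (1). With exact gradients, PRLC is gradient descent for every $r$, so $\eta=1/L$ is allowed. Small noise might be expected to cause only a small error. We show that this hope is false. The server is moved by the workers' steps, wherever those workers are. It can therefore be dragged uphill, and workers that pull on the way can later drag it higher still.

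The results are the following.

- For small $r$ and $\eta\ge Cr/L$, we construct a nonnegative smooth function of two variables on which PRLC diverges exponentially, for every $P\ge2$ and arbitrarily small noise.
- We find the worst-case error of PRLC with the best fixed learning rate. Under mild conditions on $T$, it is
$$\Theta\Big(\frac{L\Delta}{rT}+\sqrt{\frac{L\Delta\sigma^2}{PT}}+\Big(\frac{L^2\Delta^2\sigma^2}{rT^2}\Big)^{1/3}\Big).\tag{2}$$
- PR satisfies the same upper bound without the last term, for every $r$. Compensation thus raises the pulling ratio needed for linear speedup by a factor $\Omega(P)$.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 lists what remains open. The appendices contain the complete proofs.

## 2 Related Work

Local steps between fetches go back at least to Downpour SGD [2]. If all workers pull together at regular intervals, PRLC becomes Local SGD. Upper bounds of the form (2), with period $1/r$, are known for that method [3, 4]. For SGD with delayed gradients, the delay affects only the deterministic term [4, 5]. Our upper bounds adapt these standard arguments and serve to show that the lower bounds are tight.

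Lower bounds for Local SGD on convex objectives were proved by Woodworth et al. [6] and sharpened by Glasgow, Yuan and Ma [7]. Patel et al. [8] give recent refinements. These works exploit the bias that noise creates near a jump in curvature, and we borrow that idea for the last term of (2). Their arguments use rounds that begin in consensus, which PRLC does not have. Federated averaging can also have incorrect fixed points when the workers' objectives differ [9]. In our examples the objectives are identical.

Other lower bounds apply to whole classes of algorithms, in the sequential setting [10, 11] or under limited communication [12, 13]. They cannot give the first term of (2) at small noise, because one worker running SGD alone does better. Our building block, a gate in one coordinate times a ramp in another, is reminiscent of the chain of Carmon et al. [10]. Their chain slows descent, while ours produces ascent.

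I know of no earlier lower bound specific to PRLC, and of no example in which unsynchronized pulling turns one small perturbation of gradient descent into divergence.

## 3 Preliminaries

The task is to minimize $F:\mathbb R^d\to\mathbb R$ from a point $\omega_0$. As in [1], every worker samples the same stochastic gradient $g(\omega;\xi)$. All samples and pulling decisions are independent. Norms are Euclidean.

**Assumption 1** (*smoothness*). $\nabla F$ is $L$-Lipschitz.

**Assumption 2** (*initial gap*). $F(\omega_0)-\inf F\le\Delta$.

**Assumption 3** (*unbiasedness*). $\mathbb E\,g(\omega;\xi)=\nabla F(\omega)$ for all $\omega$.

**Assumption 4** (*variance*). $\mathbb E\|g(\omega;\xi)-\nabla F(\omega)\|^2\le\sigma^2$ for all $\omega$.

An *instance* is a triple $(F,g,\omega_0)$ satisfying these assumptions. We use the error measure of [1],
$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\omega_t)\|^2 .$$
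The symbols $O,\Omega,\Theta$ hide absolute constants only.

We do not assume a gradient bound $G$. For any fixed $T$, our examples can be truncated to satisfy one with a finite $G$ that depends on the parameters.

## 4 Method and Analysis

Algorithm 1 contains both methods of [1]. They differ only in what a worker does when it skips a pull.

> **Algorithm 1** (PRLC and PR). Set $\omega_0^i=\omega_0$ for all $i$. For $t=0,1,\dots$:
>
> 1. Worker $i$ pushes $g_t^i=g(\omega_t^i;\xi_t^i)$.
> 2. The server sets $\omega_{t+1}=\omega_t-\frac\eta P\sum_i g_t^i$.
> 3. With probability $r$, worker $i$ *pulls at time* $t+1$ and sets $\omega_{t+1}^i=\omega_{t+1}$.
> 4. Otherwise it sets $\omega_{t+1}^i=\omega_t^i-\eta g_t^i$ in PRLC, and $\omega_{t+1}^i=\omega_t^i$ in PR.

### 4.1 Analysis of PRLC

We begin with the main example.

**Theorem 1** (Divergence, non-convex objective). *There are absolute constants $r_0,c>0$ such that the following holds with $C=3/r_0$. Let $0<r\le r_0$, $\eta\ge Cr/L$ and $\sigma>0$. There is an instance with $F\ge0=F(\omega_0)$, whose gradients are almost surely exact after the first iteration, on which PRLC satisfies*
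$$\mathcal E_T\ge r^2\sigma^2e^{rT}\qquad\text{for all }P\ge2,\ T\ge2/r .$$
*Moreover, $\max_{t<T}\|\nabla F(\omega_t)\|\ge r\sigma e^{rT}$ with probability at least $1-15rTe^{-cP}$.*

*Proof outline.* Appendix B.1 gives the full argument. The function vanishes outside a herringbone of disjoint rectangles, called belts. They alternate between horizontal and vertical, and each is $\Lambda$ times larger than the last. A belt has steep sides and a top that slopes down along its length.

Suppose some workers are sliding along a horizontal belt. Their steps drag the server to the right, up the side of the next vertical belt, and across it. Workers that pull during the crossing land on its top and start to slide. They then drag the server across the next horizontal belt.

The tops are inverted parabolas, so the sliding speed grows exponentially. The server therefore reaches each belt at a speed that hardly depends on how many workers drag it, and fluctuations do not accumulate. Each handover succeeds with a probability bounded below independently of $\Lambda$, and multiplies the gradient scale by $\Lambda$. A large $\Lambda$ gives the theorem. ∎

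Since $F\ge\|\nabla F\|^2/(2L)$ here, the loss also reaches exponentially large values. Below the threshold, (1) can be improved: $G$ disappears and $r^{-2}$ becomes $r^{-1}$.

**Theorem 2** (Convergence, non-convex objective). *If $\eta\le r/(4L)$, then on every instance PRLC satisfies*
$$\mathcal E_T\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{P}+\frac{2\eta^2L^2\sigma^2}{r}.$$

*Proof.* Given in Appendix B.2. ∎

After tuning $\eta$, no further improvement is possible. Let $\mathcal E^*(\eta)$ be the supremum of $\mathcal E_T$ for PRLC over all instances.

**Theorem 3** (Exact rate). *Let $P\ge2$, $0<r\le1/2$ and $L,\Delta,\sigma>0$. Suppose that*
$$T\ge\frac{\sigma^2}{L\Delta},\qquad rT\ge\max\Big\{2,\ \ln\frac{L\Delta}{r^2\sigma^2}\Big\}.$$
*Then $\inf_{\eta>0}\mathcal E^*(\eta)$ is given by (2).*

*Proof.* Given in Appendix B.4. ∎

**Discussion.** The second condition asks only that each worker pull logarithmically many times on average. Some such condition is needed, since the rate is $O(L\Delta/T)$ when $\sigma=0$. The theorem shows that noise exponentially small in $rT$ already costs a factor $\Omega(1/r)$. The condition $P\ge2$ is also needed, because PRLC with one worker is SGD. At small noise, adding a second worker therefore worsens the guarantee by a factor $\Omega(1/r)$.

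### 4.2 PR Tolerates a Lower Ratio than PRLC

The restriction $r\ge1/2$ in the analysis of PR in [1] can be removed.

**Theorem 4** (Convergence of PR, non-convex objective). *For every $r\in(0,1]$ and $\eta\le r/(4L)$, on every instance PR satisfies*
$$\mathcal E_T\le\frac{2\Delta}{\eta T}+\frac{3\eta L\sigma^2}{2P}.$$
*With a tuned $\eta$, this is $O\big(L\Delta/(rT)+\sqrt{L\Delta\sigma^2/(PT)}\big)$.*

*Proof.* Given in Appendix C. ∎

Put $r_*=\sqrt{L\Delta P/(\sigma^2T)}$. PR attains the linear-speedup rate $O(\sqrt{L\Delta\sigma^2/(PT)})$ once $r=\Omega(r_*)$. In the range of Theorem 3, PRLC attains it if and only if $r=\Omega(Pr_*)$. At $r=r_*$, the worst-case error of PRLC exceeds that of PR by a factor $\Omega(P^{1/3})$. Nowhere in that range is it smaller by more than a constant factor.

These are worst-case statements. They do not contradict the experiments of [1], where compensation helps on particular tasks.

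### 4.3 Periodic Pulling Is More Stable than Random Pulling

Local steps alone cannot produce the behavior in Theorem 1. The standard analysis gives the following bound.

**Theorem 5.** *Modify PRLC so that all workers pull exactly at the multiples of $H$. If $\eta\le1/L$, then on every instance*
$$\mathcal E_T\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{P}+\eta^2L^2\sigma^2He^{2\eta LH}.$$

*Proof.* The mean squared gap $D_t$ of Appendix A vanishes at multiples of $H$. Lemma 8 then gives $D_t\le\eta^2\sigma^2He^{2\eta LH}$ for all $t$. Apply Lemma 7. ∎

Take $r\le1/C$, $H=\lceil1/r\rceil$ and $\eta=Cr/L$. On the instance of Theorem 1, periodic pulling has error $O(r\sigma^2)$ for all $T$. Random pulling, with at least as many pulls on average, diverges.

### 4.4 Extensions: Bias in the Convex Setting

The last term of (2) already appears on a strongly convex function of one variable.

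**Theorem 6** (Bias, strongly convex objective). *Let $F(\omega)=L\omega^2/2$ for $\omega\ge0$ and $F(\omega)=L\omega^2/4$ for $\omega<0$. Let $\omega_0=0$ and $g=F'\pm\sigma$ with a uniform sign. If $r\le1/2$ and $\eta\le r/(4L)$, then for every $P$ and every $t\ge2/(\eta L)$, PRLC satisfies*
$$\mathbb E\,\omega_t\le-\frac{\eta\sigma}{120\sqrt r},\qquad \mathbb E\,F'(\omega_t)^2\ge\frac{\eta^2L^2\sigma^2}{57600\,r}.$$

*Proof.* Given in Appendix B.3. ∎

On this instance, with the same $\eta$ and $r$, the error of PR tends to zero as $P\to\infty$ by Theorem 4. The bias of PRLC persists for any number of workers.

## 5 Conclusion and Future Work

The learning-rate restriction of [1] has the right order, and the best possible rate for PRLC is (2). In the worst case, keeping the outdated model is at least as good as compensating it, up to a constant, and can be polynomially better.

The constant $C$ in Theorem 1 is enormous, so the result identifies the order of the threshold and not its practical location. Finding that location is open. So are the exact rates for time-varying learning rates, for other output rules, and under a prescribed gradient bound $G$.

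## References

[1] H. Wang, Z. Qu, S. Guo, X. Gao, R. Li, B. Ye. Intermittent pulling with local compensation for communication-efficient federated learning. arXiv:2001.08277.

[2] J. Dean et al. Large scale distributed deep networks. NeurIPS, 2012.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[4] S. U. Stich, S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

[5] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188.

[6] B. Woodworth et al. Is local SGD better than minibatch SGD? arXiv:2002.07839.

[7] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. arXiv:2111.03741.

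[8] K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[9] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[11] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[12] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.

[13] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

## A General Lemmas

Write $m_t=\frac1P\sum_i\nabla F(\omega_t^i)$, $d_t^i=\omega_t^i-\omega_t$ and $D_t=\frac1P\sum_i\mathbb E\|d_t^i\|^2$.

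**Lemma 7.** *For each of the algorithms above,*
$$\mathcal E_T\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}P+\frac1T\sum_{t<T}\Big(L^2D_t-(1-\eta L)\mathbb E\|m_t\|^2\Big).$$

*Proof.* Smoothness and independence give
$$\mathbb EF(\omega_{t+1})\le\mathbb EF(\omega_t)-\eta\,\mathbb E\langle\nabla F(\omega_t),m_t\rangle+\tfrac{L\eta^2}2\big(\mathbb E\|m_t\|^2+\sigma^2/P\big).$$
Use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and $\mathbb E\|\nabla F(\omega_t)-m_t\|^2\le L^2D_t$, and sum over $t$. ∎

**Lemma 8.** *With compensation, the mean squared gap just before the pulls at time $t+1$ is at most $(1+\eta L)^2D_t+\eta^2\sigma^2$.*

*Proof.* The gap of worker $i$ is $d_t^i-\eta(\nabla F(\omega_t^i)-m_t)$ plus a conditionally centered noise term. The noise terms have average second moment at most $\eta^2\sigma^2$. Also
$$\sum_i\|\nabla F(\omega_t^i)-m_t\|^2\le\sum_i\|\nabla F(\omega_t^i)-\nabla F(\omega_t)\|^2\le L^2\sum_i\|d_t^i\|^2.$$
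The triangle inequality in $(\mathbb R^d)^P$ finishes the proof. ∎

## B Proofs for PRLC

### B.1 Divergence proof for Theorem 1

**The function.** Fix
$$K=2^8,\quad W=2^{13},\quad M=2^{50},\quad \delta=2^{-14},\quad\varepsilon=2^{-15},\quad b=2^{-34},$$
$$p_0=2^{-8}\exp(-2^{14}),\qquad\Lambda=1/p_0 .$$
In particular, $(M+3)/\Lambda\le b/2$. Choose three $C^2$ functions:

- $\alpha:\mathbb R\to[0,1]$ vanishes outside $(1,W+\varepsilon)$ and equals $1$ on $[1+\varepsilon,W]$.
- $\chi:\mathbb R\to[0,1]$ is nondecreasing, vanishes up to $W+1$, and equals $1$ from $W+2$ on.
- $\psi:[0,\infty)\to[0,\infty)$ vanishes from $M+1$ on and satisfies $0\le-\psi'(w)\le w+b$, with $-\psi'(w)=w+b$ on $[0,M]$.

For a point $(u,v)\in\mathbb R^2$, always write $w=v/\Lambda$. Define
$$f(u,v)=\Lambda^2\alpha(u)\,\chi(\Lambda v)\,\psi(w)$$
for $v>0$, and $f=0$ otherwise. This is a $C^2$ function supported in the *belt* $B_0$, which contains the *track* $\Gamma_0$:
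$$B_0=[1,W+\varepsilon]\times\big[\tfrac{W+1}\Lambda,(M+1)\Lambda\big],\qquad \Gamma_0=[1+\varepsilon,W]\times\big[\tfrac{W+2}\Lambda,M\Lambda\big].$$
Let $L_0\ge2^{28}$ be a Lipschitz constant of $\nabla f$.

Put $S(u,v)=(\Lambda v,\Lambda u)$, $B_j=S^jB_0$ and $\Gamma_j=S^j\Gamma_0$ for $j\in\mathbb Z$. The short side of $B_j$ is $\Lambda^j[1,W+\varepsilon]$, so parallel belts are disjoint. If $j'>j$ have different parity, the long side of $B_{j'}$ starts at $\Lambda^{j'-1}(W+1)$, beyond the short side of $B_j$. Hence all belts are disjoint. Set
$$\Phi=\sum_{j\in\mathbb Z}\Lambda^{2j}f\circ S^{-j}\ge0.$$
The series and its gradient converge locally uniformly. Every partial sum is $L_0$-smooth by disjointness, so $\Phi$ is $L_0$-smooth. Also $\nabla\Phi\circ S=S\circ\nabla\Phi$, so PRLC with exact gradients commutes with $S$.

Let $r\le r_0:=2^{-8}/L_0$, and define
$$\ell=\lceil2^{-8}/r\rceil,\qquad q=2^{1/\ell},\qquad\gamma=q-1.$$
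Then $2^{-8}\le r\ell\le2^{-7}$ and $r\le\gamma\le2^8r\le1/L_0$. We first study PRLC on $\Phi$ with exact gradients and learning rate $\gamma$.

**Lemma 9.** *The map $x\mapsto x-\gamma\nabla\Phi(x)$ has the following properties.*

1. *It fixes every point outside the belts and maps each belt into itself.*
2. *Along an orbit in $B_0$, $u$ varies by at most $\varepsilon$, and each step multiplies $w+b$ by at most $q$. If $v\ge(W+2)/\Lambda$, then $w$ does not decrease. On $\Gamma_0$, a step fixes $u$ and multiplies $w+b$ by exactly $q$.*
3. *Along an orbit in $B_j$, neither coordinate falls more than $\varepsilon\Lambda^j$ below an earlier value.*

*Proof.* The gradient vanishes on the boundary of a belt and $\gamma L_0\le1$. So a step is no longer than the distance to that boundary, which proves (1).

In the same way, $\partial_uf$ vanishes for $u\in\{1,1+\varepsilon,W,W+\varepsilon\}$, so the two side strips of width $\varepsilon$ are invariant. Between them $u$ is constant. The step in $w$ equals $-\gamma\Lambda^2\alpha\chi'\psi-\gamma\alpha\chi\psi'$, which gives the rest of (2).

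In $B_0$, the coordinate $v$ can decrease only within an interval of length $1/\Lambda\le\varepsilon$. Scaling gives (3). ∎

In $B_{-1}$, part (2) applies with $u$ in the role of $w$.

A *session* is a worker's sequence of gradient steps between consecutive pulls, including the last step, whose result is overwritten. The server's displacement is $1/P$ times the sum of the displacements of all sessions.

Call a configuration of server and workers *ready* if:

- **(R1)** The server satisfies $1-\varepsilon\le u<1$ and $W+3\le\Lambda v\le M+3$.
- **(R2)** No worker lies in a belt $B_j$ with $j\ge0$.
- **(R3)** There are an integer $n\ge\delta P$ and a number $a$ with $\frac1{2K}\le\frac{na}P\le10$ such that $B_{-1}$ contains at most $Kn$ workers, all with $u+b\le a$. Among them, $n$ designated *riders* lie on $\Gamma_{-1}$ and have $u+b\ge a/8$.

**Lemma 10** (Handover). *Start from a ready configuration at time $0$, with $P\ge2$. Let $\tau$ be the first time the server has $w\ge1-\varepsilon$. With probability at least*
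$$\pi=\max\{p_0,\ 1-3\exp(-2^{-17}P)\},$$
*we have $32\ell<\tau\le64\ell$, the server lies on $\Gamma_0$ at all times in $(\ell,2\ell]$, and $S^{-1}$ maps the configuration at time $\tau$ to a ready one.*

*Proof.* Let $N$ be the number of pulls at times $1,\dots,32\ell$. Let $n'$ be the number of workers whose last pull among times $1,\dots,64\ell$ falls in $(\ell,2\ell]$. Let $\mathcal A$ be the event that at least $n/2$ riders do not pull up to time $32\ell$, and that
$$n'\ge\delta P,\qquad N\le\min\{Kn',P\}.\tag{3}$$

*Step 1: $\Pr(\mathcal A)\ge\pi$.* Put $p=r\ell\in[2^{-8},2^{-7}]$. A rider pulls by time $32\ell$ with probability at most $32p\le1/4$. By the Markov and Hoeffding inequalities, more than half of the riders do so with probability at most $\min\{1/2,e^{-n/8}\}$.

Each worker is counted in $n'$ independently, with probability at least $p(1-r)^{64\ell}\ge p/2$. Also $\mathbb EN=32pP$. By Chernoff bounds, each of the events $n'<pP/4$ and $N>64pP$ has probability at most $\exp(-2^{-12}P)$. If neither occurs, (3) holds. Hence $\Pr(\mathcal A)\ge1-3\exp(-2^{-17}P)$, and $\Pr(\mathcal A)\ge1/4$ when $P\ge2^{14}$.

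If $P<2^{14}$, choose one worker, taking a non-rider if $n=1$. Suppose it pulls exactly once in $(\ell,2\ell]$ and no other pull occurs up to time $64\ell$. Then $n'=N=1$ and $\mathcal A$ holds. This has probability at least $p(1-r)^{64\ell P}\ge2^{-8}e^{-P}\ge p_0$.

*Step 2: setting up the induction.* From now on assume $\mathcal A$. Write $(u_t,v_t)$ for the server and $w_t=v_t/\Lambda$. The region
$$Z=\{u\ge1/2,\ v\ge(W+2)/\Lambda,\ w<1\}$$
meets no belt except $B_0$. We argue by induction on $t\le\min\{\tau,64\ell\}$. Each estimate on the server at time $t$ uses only that the estimates held at earlier times. Together they keep the server in $Z$.

Call a session *old* if it is in progress at time $0$, and *new* otherwise. Old sessions that move lie in belts with $j\le-1$. These belts lie in $\{0\le u\le M+1,\ 0\le w\le b/2\}$, and those with $j\le-2$ lie in $\{0\le u\le\varepsilon\}$. New sessions start in $Z$, so they are either motionless or lie in $B_0$ with $w$ nondecreasing. By Lemma 9(3),
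$$v_t\ge v_0-\varepsilon/\Lambda\ge(W+2)/\Lambda.\tag{4}$$

Put $a_t=2bq^t$. As long as at most $N$ sessions have started in $B_0$, we claim that
$$w_t\le b+\tfrac NP(a_t-2b),\qquad w+b\le a_t\ \text{ for every worker in }B_0.\tag{5}$$
Indeed, $w_0\le b/2$, and old sessions add at most $b/2$. At step $s$, workers in $B_0$ add at most $\frac NP\gamma a_s$, and $\sum_{s<t}\gamma a_s=a_t-2b$. This gives the first inequality. Since $N\le P$, it implies $w_t+b\le a_t$, so the second holds for workers that pull at time $t$. For the others it follows from Lemma 9(2).

*Step 3: the server crosses $B_0$.* Let $t\le32\ell$. By (5), $w_t\le a_t\le1/2$.

Since $2^{32}a\le2^{32}\cdot10/\delta\le M$, a rider that has not pulled is still on $\Gamma_{-1}$. It has advanced by at least $\frac a8(q^t-1)$. Each old session in $B_{-1}$ has advanced by at most $a(q^t-1)$. Old sessions in smaller belts raise $u_t$ by at most $\varepsilon$ in total, and all old sessions lower it by at most $\varepsilon$ in total. New sessions change it by at most $\varepsilon N/P\le\varepsilon$. With (R1) and (R3), this gives
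$$1-3\varepsilon+\frac{q^t-1}{32K}\le u_t\le1+2\varepsilon+10K(q^t-1).\tag{6}$$
Here $1/(32K)=4\varepsilon$ and $W=32K$. For $\ell<t\le2\ell$ we have $1\le q^t-1\le3$, so the server is on $\Gamma_0$. At $t=32\ell$, (6) gives $u_t\ge W+4$. Also $\tau>32\ell$.

After time $32\ell$, the $P$ sessions then in progress lower $u_t$ by at most $\varepsilon$ in total. Later sessions therefore start outside all belts and do not move, so (5) remains valid. Each old session advances by at most $M+1$. Hence
$$W+3\le u_t\le M+3\qquad(t\ge32\ell).\tag{7}$$

*Step 4: the new riders take over.* The $n'$ counted workers land on $\Gamma_0$ by time $2\ell$. While they stay on it, at time $t\ge2\ell$ each has $w+b\ge bq^{t-2\ell}=a_t/8$ and has advanced in $w$ by at least $a_t/8-b$. As in (4), $w_0$ plus all other contributions is nonnegative. Thus
$$w_t\ge\tfrac{n'}P\big(a_t/8-b\big).$$
For $t<\tau$ this yields $n'a_t/P\le9$, which has three consequences.

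- We have $n'a_{t+1}/P\le10$, so $a_{t+1}\le10/\delta\le M$. By (5), these workers remain on $\Gamma_0$.
- We have $w_{t+1}-w_t\le9K\gamma+b/2<\varepsilon$, so $w_{t+1}<1$. This closes the induction.
- We have $\tau\le64\ell$, because $\delta a_{64\ell}=2^{17}>9$.

Finally, (3) and (5) give $1-\varepsilon\le w_\tau\le b+Kn'a_\tau/P$. Hence $\frac1{2K}\le\frac{n'a_\tau}P\le10$.

Now apply $S^{-1}(u,v)=(w,u/\Lambda)$ at time $\tau$. Condition (R1) follows from (7) and $1-\varepsilon\le w_\tau<1$. Condition (R2) holds because the server stayed in $Z$. Condition (R3) holds with $n'$ and $a_\tau$. ∎

**The noisy step.** Start everyone at $x_0=(1-\varepsilon/2,(4W+2)/\Lambda)$. This point lies in no belt, so $\Phi(x_0)=0$. In the first iteration, let each worker's step be $(0,\pm4W/\Lambda)$ with a uniform sign. A downward step lands on $\Gamma_{-1}$, and an upward step lands in no belt.

Suppose at least $P/4$ workers step up, and at least $P/4$ step down and do not pull. The server then has $2W+2\le\Lambda v\le8W+2$. The configuration is ready, with the second group as riders and $a=1-\varepsilon/2+b$.

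By Hoeffding's inequality this event has probability at least $1-2e^{-P/10}$, which exceeds $1/2$ for $P\ge14$. For $2\le P\le13$ its probability is at least $3^{-13}$. In all cases it is at least $\pi$.

**Scaling.** Define
$$F(\omega)=\gamma\eta\sigma^2\,\Phi\big(\omega/(\eta\sigma)\big),\qquad\omega_0=\eta\sigma x_0 .$$
In the variable $\omega/(\eta\sigma)$, PRLC on $F$ with learning rate $\eta$ is PRLC on $\Phi$ with learning rate $\gamma$. The smoothness constant of $F$ is at most $\gamma L_0/\eta\le r/(r_0\eta)\le L$. The noisy step corresponds to centered gradient noise of size $4W\sigma/\Lambda\le\sigma/2$.

To obtain one time-independent oracle, add a coordinate $z$, initially $0$, on which $F$ does not depend. When $z\ne0$, the oracle is exact. When $z=0$, it adds the noise above and independent uniform noise on $[-\sigma/2,\sigma/2]$ in the coordinate $z$. After one iteration, all models almost surely have $z\neq0$ forever. Assumptions 1–4 hold.

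**Conclusion.** Let $J=\lfloor(T-1)/(64\ell)\rfloor$. Since $rT\ge2$, we have $rT\le J\le4rT$. By self-similarity and the strong Markov property, the noisy step and $J$ consecutive handovers all succeed with probability at least $\pi^{J+1}$.

In that case the server spends $\ell$ iterations before time $T$ on the scaled track $\eta\sigma\Gamma_{J-1}$. There
$$\|\nabla F\|\ge\gamma\sigma b\Lambda^J\ge r\sigma e^{rT}.$$
Since $3(J+1)\le15rT$, the probability claim follows with $c=2^{-17}$. Using $\pi\ge1/\Lambda$, $\ell/T\ge2^{-8}/J$ and $J\ge2$, we also get
$$\mathcal E_T\ge\frac\ell T\,\Lambda^{-J-1}\big(r\sigma b\Lambda^J\big)^2\ge r^2\sigma^2\,\frac{2^{-76}\Lambda^{J-1}}{J}\ge r^2\sigma^2e^{rT}.\qquad∎$$

### B.2 Convergence proof for Theorem 2

A pull resets a worker's gap to zero. Lemma 8 and $(1-r)(1+r/4)^2\le1-r/2$ give $D_{t+1}\le(1-r/2)D_t+\eta^2\sigma^2$. Since $D_0=0$,
$$D_t\le2\eta^2\sigma^2/r.\tag{8}$$
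Substitute this into Lemma 7. ∎

### B.3 Bias proof for Theorem 6

Put $h=\eta L$ and $\mu_t=\mathbb E\omega_t$. The workers are exchangeable, so $\mathbb Eg_t^i$ does not depend on $i$. Hence $\mathbb Ed_{t+1}^i=(1-r)\mathbb Ed_t^i$, and $\mathbb E\omega_t^i=\mu_t$ for all $t$. Since $F'(y)=\frac L4(3y+|y|)$,
$$\mu_{t+1}=\big(1-\tfrac{3h}4\big)\mu_t-\tfrac h4\,\mathbb E|\omega_t^i|.\tag{9}$$
In particular $\mu_t\le0$. It remains to bound $\mathbb E|\omega_t^i|$ from below.

Let $k=\lfloor1/(2r)\rfloor\ge1/(4r)$ and $t\ge k$. With probability at least $1/2$, worker $i$ does not pull at times $t-k+1,\dots,t$. Condition on this event and on $\omega_{t-k}^i$. Then $Y=\omega_t^i$ results from $k$ steps
$$y\mapsto y-\eta F'(y)+\eta\sigma s_j$$
with independent uniform signs $s_j$.

The deterministic part of a step has slopes in $[1-h,1]$, and $hk\le1/8$. Thus $\operatorname{Var}Y\le k\eta^2\sigma^2$. Also, changing one sign from $-1$ to $1$ raises $Y$ by at least $\frac74\eta\sigma$. For $X=Y-\mathbb EY$ and $U=\sum_js_j$, we therefore have $\mathbb E[XU]\ge\frac78k\eta\sigma$ and $\mathbb EU^4\le3k^2$. Two applications of Cauchy–Schwarz give
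$$(\mathbb E[XU])^2\le\mathbb E|X|\,\sqrt{\mathbb EX^2\,\mathbb EU^4}.$$
Hence $\mathbb E|Y|\ge\frac12\mathbb E|X|\ge\eta\sigma\sqrt k/5$. Removing the conditioning, $\mathbb E|\omega_t^i|\ge\eta\sigma/(20\sqrt r)$.

Now (9) gives
$$-\mu_t\ge\frac{\eta\sigma}{60\sqrt r}\Big(1-\big(1-\tfrac{3h}4\big)^{t-k}\Big).$$
For $t\ge2/h$ we have $t-k\ge1/h$, so the bracket is at least $1/2$. The second claim follows from $|F'(y)|\ge L|y|/2$ and Jensen's inequality. ∎

### B.4 Rate proof for Theorem 3

Let $R$ be the sum of the three terms in (2). The hypotheses give $R\le3L\Delta$. For the upper bound, apply Theorem 2 with
$$\eta=\min\Big\{\frac r{4L},\ \sqrt{\frac{\Delta P}{L\sigma^2T}},\ \Big(\frac{\Delta r}{L^2\sigma^2T}\Big)^{1/3}\Big\}.$$
For the lower bound, fix any $\eta>0$.

*Large learning rates: $\eta L\ge Cr$.* If $r\le r_0$, Theorem 1 gives $\mathcal E^*(\eta)\ge r^2\sigma^2e^{rT}\ge L\Delta$. If $r>r_0$, then $\eta L>3$. Take $F=L\omega^2/2$ with $F(\omega_0)=\Delta$ and exact gradients. PRLC is then gradient descent, and $\mathcal E_T\ge2L\Delta$.

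*Small learning rates: $\eta L<Cr$.* Put $L'=\min\{L,r/(4\eta)\}$ and $h=\eta L'$. Then $\eta L/(4C)\le h\le r/4$.

First take $F=\lambda\omega^2/2$ with $\lambda=\min\{L,1/(4\eta T)\}$, $F(\omega_0)=\Delta$ and exact gradients. Since $(1-\eta\lambda)^{2t}\ge1/2$ for $t<T$,
$$\mathcal E^*(\eta)\ge\min\{L\Delta,\ \Delta/(4\eta T)\}.$$
If $hT<4$, this is at least $L\Delta/(64C)$ and we are done. So assume $hT\ge4$. The minimum is then $\Delta/(4\eta T)$.

At least $T/4$ of the indices $t<T$ satisfy $t\ge2/h$. Theorem 6, applied with $L'$ in place of $L$, therefore gives $\mathcal E^*(\eta)=\Omega(h^2\sigma^2/r)$.

We next show $\mathcal E^*(\eta)=\Omega(h\sigma^2/P)$. If $h>r/(4P)$, this follows from the previous bound. Otherwise take $F=L'\omega^2/2$, $\omega_0=0$ and noise $\pm\sigma$. Write $X_t=\mathbb E\omega_t^2$ and $\bar d_t=\frac1P\sum_id_t^i$. Using (8),
$$\begin{aligned}X_{t+1}&=\mathbb E\big((1-h)\omega_t-h\bar d_t\big)^2+\frac{\eta^2\sigma^2}P\\&\ge(1-3h)X_t-hD_t+\frac{\eta^2\sigma^2}P\ \ge\ (1-3h)X_t+\frac{\eta^2\sigma^2}{2P}.\end{aligned}$$
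Hence $L'^2X_t\ge h\sigma^2/(12P)$ for $t\ge1/h$, which proves the claim.

Together, the three bounds give
$$\mathcal E^*(\eta)=\Omega\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}P+\frac{\eta^2L^2\sigma^2}r\Big).$$
The first summand is at least $L\Delta/(CrT)$. Applying the weighted AM–GM inequality to it and each of the other summands gives the other two terms of $R$. ∎

## C Proofs for PR

### C.1 Convergence proof for Theorem 4

A worker that does not pull has $d_{t+1}^i=d_t^i+\frac\eta P\sum_jg_t^j$. Separating the noise and using Young's inequality,
$$\begin{aligned}D_{t+1}&\le(1-r)\Big[\big(1+\tfrac r2\big)D_t+\big(1+\tfrac2r\big)\eta^2\mathbb E\|m_t\|^2+\frac{\eta^2\sigma^2}P\Big]\\&\le\big(1-\tfrac r2\big)D_t+\frac{2\eta^2}r\mathbb E\|m_t\|^2+\frac{\eta^2\sigma^2}P.\end{aligned}$$
Summing over $t$ and using $D_0=0$ and $\eta L\le r/4$,
$$L^2\sum_{t<T}D_t\le\frac14\sum_{t<T}\mathbb E\|m_t\|^2+\frac{T\eta L\sigma^2}{2P}.$$
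Since $1-\eta L\ge3/4$, Lemma 7 gives the stated bound. The tuned rate follows with $\eta=\min\{r/(4L),\sqrt{\Delta P/(L\sigma^2T)}\}$. ∎
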